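# The worst-case finite horizon H₂ error in reducing a linear time-varying system from order n to order r

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constants, the worst-case finite horizon $H_2$ error in reducing a continuous-time linear time-varying (LTV) system from order $n$ to order $r<n$. All coefficients are continuous, and those of the reduced-order model are otherwise unrestricted. A lower bound on the error is derived from Hankel norms on subintervals. It leads to a state-by-state scheme that always retains at least the fraction $r/(15n)$ of the squared norm. A second construction loses at most an absolute constant times the fraction $(n-r)/n$. Examples show that both rates are optimal, that the fraction $r/n$ familiar from matrices cannot always be retained, and that the finite horizon two-sided iteration initialized by balanced truncation can retain an arbitrarily small fraction.

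## 1 Introduction

Reduced-order models (ROMs) replace large LTV models in simulation and design, often over a limited time interval. To judge a reduction algorithm, one needs to know what any model of the prescribed order could achieve. For a matrix of rank $n$, the Eckart–Young theorem [7] gives the answer: rank $r$ always retains the fraction $r/n$ of the squared Frobenius norm, and in the worst case no more. This argument does not apply to a dynamical system. Its input-output operator has infinite rank, and its order constrains only a family of overlapping Hankel operators.

For scalar linear time-invariant (LTI) systems on an infinite horizon, such questions belong to rational approximation theory. Inequalities comparing norms of a rational function in terms of its degree are given in [6] and [11]. Lower bounds on the $H_2$ error are obtained in [2] and [3]. These results use transfer functions, which LTV systems lack.

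For LTV systems, finite horizon balanced truncation (FH BT) has error bounds in the induced norm [13], and Hankel norm approximation is developed in [5]. The finite horizon $H_2$ problem is studied in discrete time in [9]. Das, Krishnaswamy and Majhi [4] treat it in continuous time. They bound the output error by a finite horizon $H_2$ norm, derive first-order optimality conditions, and propose the finite horizon two-sided iterative algorithm (FH TSIA). The accuracy of FH TSIA is assessed numerically.

We know of no earlier estimate of the optimal relative error in this norm that depends only on $n$ and $r$. Let $\rho(n,r)$ be the supremum of the optimal relative squared error over all systems of order $n$, with any horizon and any numbers of inputs and outputs. Our main result is that, for $1\le r<n$,

$$1-\frac rn\;\le\;\rho(n,r)\;\le\;\min\Big\{1-\frac{r}{15n},\;\;2\cdot10^5\Big(1-\frac rn\Big)\Big\}.\tag{1}$$

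Thus both the retained fraction and the lost fraction are determined up to absolute constants. Along the way, we obtain a converse to the output error bound of [4] and a scheme with a guarantee relative to the global optimum. We also show that FH TSIA has no such guarantee.

Section 2 recalls the error norm and the two existing algorithms. Section 3 proves a lower bound on the error and the two upper bounds in (1). Section 4 gives three examples, the first of which proves the lower bound in (1). Section 5 concludes the paper.

*Notations: $|v|$ is the Euclidean norm. For matrices and operators, $\Vert\cdot\Vert_2$ is the induced norm and $\Vert\cdot\Vert_F$ is the Frobenius (Hilbert–Schmidt) norm. Inequalities between symmetric matrices are in the semidefinite order. A partition of an interval is a division into finitely many subintervals. Throughout, $c_0:=2\pi/(\ln 2)^2<13.08$.*

## 2 Preliminaries

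This section fixes the problem and recalls the algorithms considered in [4].

### 2.1 The finite horizon H₂ error norm

A system $\Sigma=(A,B,C)$ of order $n$ is given by

$$\dot x=A(t)x+B(t)u,\qquad y=C(t)x,\qquad x(t_0)=0,$$

with real continuous coefficients on $[t_0,t_f]$. If $\phi$ is its state transition matrix, its impulse response is $h(t,\tau)=C(t)\phi(t,\tau)B(\tau)$ for $\tau\le t$. The finite horizon $H_2$ norm is defined by

$$\Vert\Sigma\Vert^2=\int_{t_0}^{t_f}\!\int_{t_0}^{t}\Vert h(t,\tau)\Vert_F^2\,d\tau\,dt.$$

It is the Hilbert–Schmidt norm of $u\mapsto y$, and $\langle\cdot,\cdot\rangle$ denotes the associated inner product. The Gramians solve

$$\dot P=AP+PA^T+BB^T,\qquad -\dot Q=A^TQ+QA+C^TC,$$

with $P(t_0)=Q(t_f)=0$. They satisfy

$$\Vert\Sigma\Vert^2=\int_{t_0}^{t_f}\mathrm{Tr}(CPC^T)\,dt=\int_{t_0}^{t_f}\mathrm{Tr}(B^TQB)\,dt.\tag{2}$$

Let $J_r(\Sigma)$ be the infimum of $\Vert\Sigma-\Sigma_r\Vert^2$ over systems $\Sigma_r$ of order $r$. Then $\rho(n,r)=\sup_{\Sigma\ne0}J_r(\Sigma)/\Vert\Sigma\Vert^2$. We say that $\Sigma_r$ *retains* the amount $\Vert\Sigma\Vert^2-\Vert\Sigma-\Sigma_r\Vert^2$.

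Since $\phi(t,\tau)=\phi(t,t_0)\phi(t_0,\tau)$, every system has a realization with $A=0$. The impulse responses of order $r$ are therefore the products $C_r(t)B_r(\tau)$ of continuous factors with inner dimension $r$. Allowing piecewise continuous factors does not change $J_r$, because they can be approximated in $L_2$.

### 2.2 FH BT and FH TSIA

FH BT keeps the state directions of the $r$ largest Hankel singular values, which are the square roots of the eigenvalues of $P(t)Q(t)$. FH TSIA starts from this model. Given $(A_r,B_r,C_r)$ with Gramians $P_r$ and $Q_r$, it solves

$$\dot X=AX+XA_r^T+BB_r^T,\qquad -\dot Y=A^TY+YA_r+C^TC_r,$$

with $X(t_0)=Y(t_f)=0$. It then sets $V_r=XP_r^{-1}$ and $W_r=YQ_r^{-1}$, and takes

$$\big(W_r^T(AV_r-\dot V_r),\;W_r^TB,\;CV_r\big)$$

as the next model. The first-order conditions of [4] are

$$Q_rP_r=Y^TX,\qquad Q_rB_r=Y^TB,\qquad C_rP_r=CX.\tag{3}$$

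## 3 Bounds on the optimal finite horizon H₂ error

We first bound the amount that $r$ states can retain. We then construct ROMs by adding states and by removing them.

### 3.1 A lower bound on the error norm

For $I=[t_1,t_2]$ and $\theta\in I$, consider the Hankel operator with kernel $h$ from inputs on $[t_1,\theta]$ to outputs on $[\theta,t_2]$. Let $\sigma(I)$ be the supremum of its induced norm over $\theta$. This is the peak Hankel singular value computed by FH BT on the horizon $I$. Define

$$\nu(\Sigma)^2:=\sup\sum_j\sigma(I_j)^2,$$

where the supremum is over partitions $\{I_j\}$ of $[t_0,t_f]$.

Define $\gamma(\Sigma)^2$ in the same way, with $\sigma(I)$ replaced by the $L_2$ gain of $\Sigma$ on $I$ from zero initial state. An induced norm is at most the Hilbert–Schmidt norm, so $\nu(\Sigma)\le\gamma(\Sigma)\le\Vert\Sigma\Vert$.

The following change of clock is the usual one for paths of finite $2$-variation.

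**Lemma 1.** *For every $T>\nu(\Sigma)^2$ there is an increasing continuous bijection $\lambda:[t_0,t_f]\to[0,T]$ such that $\sigma([t_1,t_2])^2\le\lambda(t_2)-\lambda(t_1)$ whenever $t_1<t_2$.*

**Proof.** Let $f(t)$ be the value of $\nu^2$ on the horizon $[t_0,t]$. We claim that

$$\sigma([t_1,t_2])^2\le f(t_2)-f(t_1)\le\int_{t_1}^{t_2}\!\int_{t_0}^t\Vert h(t,\tau)\Vert_F^2\,d\tau\,dt.$$

The first inequality follows by appending $[t_1,t_2]$ to a partition of $[t_0,t_1]$.

For the second, take a partition of $[t_0,t_2]$ with one Hankel operator on each piece, and delete all outputs after $t_1$. Each squared induced norm drops by at most the squared Hilbert–Schmidt norm of the deleted part, and these parts are disjoint. The remaining nonzero operators belong to a partition of $[t_0,t_1]$.

Hence $f$ is continuous and nondecreasing. Adding a suitable positive multiple of $t-t_0$ gives $\lambda$. ∎

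The next proof weights Hankel operators by powers of the time lags, which does not increase their rank. For LTI systems this device is classical [11]. Here the lags are measured by $\lambda$, and the result is averaged over the splitting time.

**Theorem 2.** *For every system $\Sigma$ and every system $\Sigma_r$ of order $r$,*

$$\langle\Sigma,\Sigma_r\rangle^2\le c_0\,r\,\nu(\Sigma)^2\,\Vert\Sigma_r\Vert^2.\tag{4}$$

*Consequently,*

$$J_r(\Sigma)\ge\Vert\Sigma\Vert^2-c_0\,r\,\nu(\Sigma)^2.\tag{5}$$

**Proof.** Take $T$ and $\lambda$ from Lemma 1. For $\xi\in(0,T)$ and $\tau<\lambda^{-1}(\xi)<t$, put $a=\lambda(t)-\xi$ and $b=\xi-\lambda(\tau)$. On this rectangle of pairs $(t,\tau)$, define integral operators by the kernels

$$F_\xi(t,\tau)=\frac{(ab)^{1/4}}{\max(a,b)}\,h(t,\tau),\qquad G_\xi(t,\tau)=(ab)^{-1/4}h_r(t,\tau).$$

For fixed $\tau<t$,

$$\int_{\lambda(\tau)}^{\lambda(t)}\frac{d\xi}{\sqrt{ab}}=\pi,\qquad\int_{\lambda(\tau)}^{\lambda(t)}\frac{d\xi}{\max(a,b)}=2\ln2.\tag{6}$$

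Fubini's theorem gives

$$\int_0^T\Vert G_\xi\Vert_F^2\,d\xi=\pi\Vert\Sigma_r\Vert^2,\qquad\int_0^T\langle F_\xi,G_\xi\rangle\,d\xi=2\ln2\,\langle\Sigma,\Sigma_r\rangle.\tag{7}$$

The weight in $F_\xi$ is at most $(ab)^{-1/4}$, so both operators are Hilbert–Schmidt for almost every $\xi$. Fix such a $\xi$. The restrictions of $G_\xi$ to $a,b>\epsilon$ have rank at most $r$ and converge to $G_\xi$. Hence $G_\xi$ has rank at most $r$.

To bound $F_\xi$, take $u,v\in L_2$. For $d>0$, put $u_d=b^{1/4}\mathbf 1_{b<d}\,u$ and $v_d=a^{1/4}\mathbf 1_{a<d}\,v$. Since $1/\max(a,b)=\int_0^\infty\mathbf 1_{a<d}\mathbf 1_{b<d}\,d^{-2}\,\mathrm dd$, we have

$$\langle v,F_\xi u\rangle=\int_0^\infty d^{-2}\iint v_d(t)^Th(t,\tau)u_d(\tau)\,d\tau\,dt\;\mathrm dd.$$

The inner integral involves a Hankel operator on an interval of $\lambda$-length at most $2d$. Its modulus is therefore at most $\sqrt{2d}\,\Vert v_d\Vert_{L_2}\Vert u_d\Vert_{L_2}$. Moreover,

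$$\int_0^\infty d^{-3/2}\Vert v_d\Vert_{L_2}^2\,\mathrm dd=\int|v(t)|^2a^{1/2}\cdot2a^{-1/2}\,dt=2\Vert v\Vert_{L_2}^2,$$

and likewise for $u$. The Cauchy–Schwarz inequality gives $\Vert F_\xi\Vert_2\le2\sqrt2$.

The rank bound now yields $|\langle F_\xi,G_\xi\rangle|\le2\sqrt{2r}\,\Vert G_\xi\Vert_F$. By (7),

$$2\ln2\,|\langle\Sigma,\Sigma_r\rangle|\le2\sqrt{2\pi rT}\,\Vert\Sigma_r\Vert.$$

Letting $T\downarrow\nu(\Sigma)^2$ proves (4). Expanding $\Vert\Sigma-\Sigma_r\Vert^2$ and minimizing the resulting bound over $\Vert\Sigma_r\Vert$ proves (5). ∎

**Corollary 3.** *If $\Sigma$ has order $n$, then*

$$\nu(\Sigma)\le\gamma(\Sigma)\le\Vert\Sigma\Vert\le\sqrt{c_0n}\;\nu(\Sigma).$$

**Proof.** Take $\Sigma_r=\Sigma$ in (4). ∎

**Remark 4.** The output error bound of [4], applied on each piece of a partition, reads $\gamma(\Sigma-\Sigma_r)\le\Vert\Sigma-\Sigma_r\Vert$. By Corollary 3, this inequality loses at most the factor $\sqrt{c_0(n+r)}$, whatever the horizon. Example 1 shows that a factor of this size can occur.

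### 3.2 A state-by-state reduction scheme

The following operation extracts one state without increasing the order of the remainder. It is a time-varying form of the deflation used in adaptive Fourier decomposition [12].

For a continuous function $\beta$ with values in the input space, let

$$\dot\chi=\big(A-\tfrac12|\beta|^2I\big)\chi+B\beta,\qquad\chi(t_0)=0,\tag{8}$$

and define $D_\beta\Sigma:=(A,\;B-\chi\beta^T,\;C)$.

**Lemma 5.** *The operation $D_\beta$ has the following properties.*

*(a) $\Vert D_\beta\Sigma\Vert^2=\Vert\Sigma\Vert^2-\Vert C\chi\Vert_{L_2}^2$.*

*(b) Let $\dot z=-\frac12|\beta|^2z+\beta^Tu$ with $z(t_0)=0$, and let $\tilde u=u-\beta z$. Then $\Sigma u=C\chi z+(D_\beta\Sigma)\tilde u$ and $\Vert\tilde u\Vert_{L_2}\le\Vert u\Vert_{L_2}$.*

*(c) $J_s(D_\beta\Sigma)\le J_s(\Sigma)$ for every $s$.*

*(d) $\sup_\beta\Vert C\chi\Vert_{L_2}\ge\gamma(\Sigma)$.*

**Proof.** Differentiation shows that $P-\chi\chi^T$ is the reachability Gramian of $D_\beta\Sigma$. Thus (2) gives (a).

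For (b), the vector $\tilde x=x-\chi z$ satisfies $\dot{\tilde x}=A\tilde x+(B-\chi\beta^T)\tilde u$. Also, $|u|^2-|\tilde u|^2=\frac{d}{dt}z^2$.

For (c), let $\Sigma'$ have order $s$. The block diagonal realization of $\Sigma-\Sigma'$ gives $D_\beta(\Sigma-\Sigma')=D_\beta\Sigma-D_\beta\Sigma'$. By (a), this system has norm at most $\Vert\Sigma-\Sigma'\Vert$, and $D_\beta\Sigma'$ has order $s$.

For (d), take a partition $I_1,I_2,\dots$, numbered from the left. Take continuous inputs $g_j$ of unit norm supported in the interiors of the $I_j$. For $K>1$, set

$$g=\sum_jK^jg_j,\qquad w(t)=1+\int_{t_0}^t|g|^2,\qquad\beta=g/\sqrt w.$$

Then $C\chi=w^{-1/2}\,\Sigma g$. As $K\to\infty$, uniformly on $I_j$, we have $w\le K^{2j}(1+o(1))$ and $K^{-j}\Sigma g\to\Sigma g_j$. Hence

$$\liminf_{K\to\infty}\Vert C\chi\Vert_{L_2}^2\ge\sum_j\Vert\Sigma g_j\Vert_{L_2(I_j)}^2.$$

Taking the supremum over the inputs and the partition proves (d). ∎

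Composition with a contraction does not increase the Hilbert–Schmidt norm. Parts (a), (b) and (d), together with (5), therefore give

$$\nu(\Sigma)^2\le\gamma(\Sigma)^2\le\Vert\Sigma\Vert^2-J_1(\Sigma)\le c_0\,\nu(\Sigma)^2.\tag{9}$$

Repeating the extraction gives the following scheme.

> **Algorithm 1: State-by-state reduction**
>
> **Input:** $\Sigma^{(0)}=\Sigma$ and an order $r$.
>
> For $k=1,\dots,r$:
>
> 1. Choose $\beta_k$ so that the solution $\chi_k$ of (8) for $\Sigma^{(k-1)}$ satisfies $\Vert C\chi_k\Vert_{L_2}^2\ge\frac{c_0}{14}\,\nu(\Sigma^{(k-1)})^2$.
> 2. Set $\Sigma^{(k)}=D_{\beta_k}\Sigma^{(k-1)}$.
>
> **Output:** the model $\Sigma_r$ with $u_0=u$ and
> $$\dot z_k=-\tfrac12|\beta_k|^2z_k+\beta_k^Tu_{k-1},\qquad u_k=u_{k-1}-\beta_kz_k,\qquad y_r=\sum_{k=1}^rC\chi_kz_k.$$

Step 1 is possible by Lemma 5(d), since $c_0<14$. It requires a nearly maximizing partition for $\nu$ and approximate leading singular vectors on its pieces.

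**Theorem 6.** *For every $s\ge1$, the output of Algorithm 1 satisfies*

$$\Vert\Sigma-\Sigma_r\Vert^2\le J_s(\Sigma)+e^{-r/(14s)}\big(\Vert\Sigma\Vert^2-J_s(\Sigma)\big).\tag{10}$$

*In particular, $\rho(n,r)\le1-r/(15n)$ for $1\le r<n$.*

**Proof.** Put $\Delta_k=\Vert\Sigma^{(k)}\Vert^2-J_s(\Sigma)$. By Lemma 5(c) and (5),

$$\Delta_k\le\Vert\Sigma^{(k)}\Vert^2-J_s(\Sigma^{(k)})\le c_0\,s\,\nu(\Sigma^{(k)})^2.$$

Step 1 and Lemma 5(a) give $\Delta_{k+1}\le(1-\frac1{14s})\Delta_k$, the recursion familiar from greedy maximization [10].

By Lemma 5(b), $\Sigma-\Sigma_r$ is $\Sigma^{(r)}$ composed with a contraction. Hence $\Vert\Sigma-\Sigma_r\Vert\le\Vert\Sigma^{(r)}\Vert$, and (10) follows.

For the last claim, take $s=n$ and use $1-e^{-r/(14n)}\ge r/(14n+r)\ge r/(15n)$. ∎

### 3.3 Removing states

Theorem 6 does not give a small error when $r$ is close to $n$. That case needs two further lemmas. The first obtains a ROM from a count of positive eigenvalues, in the spirit of time-varying Hankel norm approximation [5].

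**Lemma 7.** *Let $A=0$ and $B(t)B(t)^T>0$. Take a grid $t_0<t_1<\dots<t_M=t_f$, and put $P_j=P(t_j)$ and $Q_j=Q(t_{j-1})$. Suppose that $0=S_0\le S_1\le\dots\le S_M$, and that each $P_j-S_j$ has at most $r$ positive eigenvalues. Then*

$$J_r(\Sigma)\le\sum_{j=1}^M\mathrm{Tr}\big(Q_j(S_j-S_{j-1})\big).$$

**Proof.** Let $R_ju=\int_{t_{j-1}}^{t_j}Bu\,dt$. Starting from $L_0=0$, we construct operators

$$L_j=H_j(L_{j-1}+R_j),$$

where $H_j$ is an $n\times n$ matrix of rank at most $r$. With $E_j=R_1+\dots+R_j-L_j$, we maintain

$$E_jL_j^*=0,\qquad L_jL_j^*\ge P_j-S_j.\tag{11}$$

Suppose (11) holds for $j-1$, and put

$$Z=(L_{j-1}+R_j)(L_{j-1}+R_j)^*=L_{j-1}L_{j-1}^*+P_j-P_{j-1}.$$

Then $Z>0$ and $Z\ge P_j-S_j$. Choose coordinates in which $Z=I$ and $P_j-S_j$ is diagonal. Let $H_j$ project onto the coordinates with positive diagonal entries. These entries are at most one, so the inequality in (11) holds.

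The equality in (11) follows from $E_j=E_{j-1}+(I-H_j)(L_{j-1}+R_j)$, because $E_{j-1}R_j^*=0$ and $(I-H_j)ZH_j^T=0$. In particular, $E_jE_j^*=P_j-L_jL_j^*\le S_j$.

For $t$ in the $j$th cell and $\tau\le t$ in the $i$th cell, define

$$h_r(t,\tau)=C(t)H_jH_{j-1}\cdots H_iB(\tau).$$

Then $(h-h_r)(t,\cdot)$ is the kernel of $C(t)E_j$ restricted to $\tau\le t$. The squared error is therefore at most

$$\sum_j\int_{t_{j-1}}^{t_j}\mathrm{Tr}(CS_jC^T)\,dt=\sum_j\mathrm{Tr}\big(Q_j(S_j-S_{j-1})\big).$$

Finally, write $H_j=V_jW_j^T$ with $n\times r$ factors. Perturb the $r\times r$ transitions $W_j^TV_{j-1}$ to invertible matrices. The perturbed kernel is a product of piecewise continuous factors of inner dimension $r$. Hence $h_r$ is a limit of impulse responses of order $r$. ∎

The second lemma supplies the factor $n$.

**Lemma 8.** *Let $0<P_1\le\dots\le P_M$ and $Q_1\ge\dots\ge Q_M>0$ be $n\times n$ matrices, and put $P_0=Q_{M+1}=0$. Let $\mu_j\ge0$, $\mu_{ij}=\mu_i+\dots+\mu_j$, $T=\mu_{1M}$ and $\kappa>0$. Assume the following.*

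*(i) $\mu_{ij}Q_i^{-1}\le P_j$ for all $i\le j$.*

*(ii) Whenever $\mu_j>0$, there is a matrix $U_j$ with $\det U_j\le\kappa^n\det P_j$ and $\mu_{ij}Q_i^{-1}\le U_j$ for all $i\le j$.*

*Then*

$$nT\le\pi e\sqrt\kappa\;\sum_{j=1}^M\mathrm{Tr}\big(Q_j(P_j-P_{j-1})\big).$$

**Proof.** Assume $T>0$. Call $\Phi$ a *profile* if it is a nonincreasing symmetric matrix step function on $(0,\infty)$ that equals $I$ near zero and vanishes eventually. Define

$$\ell[\Phi]=\int_0^\infty\big(\mathrm{Tr}\,\Phi(a)-n\mathbf 1_{a<1}\big)\frac{da}a.$$

For a unit vector $v$, the function $v^T\Phi(a)v$ is the tail probability of a positive random variable $\zeta_v$. For any orthonormal basis, $\ell[\Phi]=\sum_v\mathbb E\ln\zeta_v$. This gives two inequalities:

$$\ln\det\int a^{-1/2}\,d(-\Phi(a))\ge-\tfrac12\ell[\Phi],\tag{12}$$

$$a\Phi(a)\le U\ \text{ for all }a\quad\Longrightarrow\quad\ell[\Phi]\le\ln\det U+n.\tag{13}$$

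For (12), use an eigenbasis of the integral and Jensen's inequality. For (13), use an eigenbasis of $U$. If $Uv=\omega v$, then $\Pr(\ln(\zeta_v/\omega)>s)\le e^{-s}$, so $\mathbb E\ln\zeta_v\le\ln\omega+1$.

Let $\lambda_0=0$ and $\lambda_j=\mu_{1j}$. Define $\hat P(\xi)=P_j$ and $\hat Q(\xi)=Q_j$ for $\lambda_{j-1}<\xi\le\lambda_j$. Fix $\xi\in(0,T)$ different from all $\lambda_j$, and abbreviate $\hat P=\hat P(\xi)$ and $\hat Q=\hat Q(\xi)$. Consider the profiles

$$\Phi_1(a)=\hat P^{-1/2}\hat P(\xi-a)\hat P^{-1/2},\qquad\Psi_1(a)=\hat P^{1/2}\hat P(\xi+a)^{-1}\hat P^{1/2},$$

$$\Phi_2(a)=\hat Q^{-1/2}\hat Q(\xi+a)\hat Q^{-1/2},\qquad\Psi_2(a)=\hat Q^{1/2}\hat Q(\xi-a)^{-1}\hat Q^{1/2}.$$

Each is set to zero when its shifted argument leaves $(0,T)$.

For fixed $a$, a translation in $\xi$ shows that $\mathrm{Tr}\,\Phi_k(a)$ and $\mathrm{Tr}\,\Psi_k(a)$ have the same integral over $\xi$. Hence

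$$\int_0^T\ell[\Phi_k]\,d\xi=\int_0^T\ell[\Psi_k]\,d\xi,\qquad k=1,2.\tag{14}$$

Fubini's theorem applies because each profile vanishes for $a>T$ and equals $I$ when $a$ is below the distance from $\xi$ to the nearest $\lambda_j$.

Assumption (i) gives $a\hat P(\xi+a)^{-1}\le\hat Q$. Assumption (ii) gives $a\hat Q(\xi-a)^{-1}\le U_j$, where $\lambda_{j-1}<\xi<\lambda_j$. By (13),

$$\ell[\Psi_1]+\ell[\Psi_2]\le2\ln\det(\hat P\hat Q)+2n+n\ln\kappa.\tag{15}$$

Now introduce the weighted Gramians

$$\mathcal P(\xi)=\sum_{\lambda_{i-1}<\xi}\frac{P_i-P_{i-1}}{\sqrt{\xi-\lambda_{i-1}}},\qquad\mathcal Q(\xi)=\sum_{\lambda_l>\xi}\frac{Q_l-Q_{l+1}}{\sqrt{\lambda_l-\xi}}.$$

Applying (12) to $\Phi_1$ and $\Phi_2$ gives

$$\ln\det(\mathcal P\mathcal Q)\ge\ln\det(\hat P\hat Q)-\tfrac12\big(\ell[\Phi_1]+\ell[\Phi_2]\big).$$

By (14) and (15), the mean of $\frac1n\ln\det(\mathcal P\mathcal Q)$ over $(0,T)$ is at least $-\ln(e\sqrt\kappa)$. Since $\mathrm{Tr}(\mathcal P\mathcal Q)\ge n\det(\mathcal P\mathcal Q)^{1/n}$, Jensen's inequality and the first integral in (6) yield

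$$\frac{nT}{e\sqrt\kappa}\le\int_0^T\mathrm{Tr}(\mathcal P\mathcal Q)\,d\xi\le\pi\sum_{i\le l}\mathrm{Tr}\big((P_i-P_{i-1})(Q_l-Q_{l+1})\big).$$

Summing over $l$ completes the proof. ∎

We now choose the numbers $\mu_j$ in a forward pass and the matrices $S_j$ in a backward pass. This organization is borrowed from interval covering algorithms such as [1].

**Theorem 9.** *If $\Sigma$ has order $n\ge2$, then*

$$J_{n-1}(\Sigma)\le\frac{\pi e}{n}\Vert\Sigma\Vert^2,\qquad J_{n-k}(\Sigma)\le2\cdot10^5\,\frac kn\,\Vert\Sigma\Vert^2\quad(1\le k<n).$$

**Proof.** Take a realization with $A=0$. Append the columns $\epsilon I$ to $B$ and the rows $\epsilon I$ to $C$. This cannot decrease any $J_r$, and its effect on the norm vanishes with $\epsilon$. We may therefore assume $BB^T>0$ and $C^TC>0$.

On a grid as in Lemma 7, put

$$\mathcal E=\sum_j\mathrm{Tr}\big(Q_j(P_j-P_{j-1})\big).$$

By (2), $\mathcal E\to\Vert\Sigma\Vert^2$ as the mesh tends to zero. It suffices to prove both bounds with $\mathcal E$ in place of $\Vert\Sigma\Vert^2$.

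*One state.* For $j=1,\dots,M$, choose $\mu_j\ge0$ as large as possible subject to $\mu_{ij}Q_i^{-1}\le P_j$ for all $i\le j$. The value zero is feasible by induction. Lemma 8 with $U_j=P_j$ and $\kappa=1$ gives $T\le\pi e\mathcal E/n$.

By maximality, for each $j$ there are an index $i\le j$ and a vector $v$ with

$$v^TP_j^{-1}v=1,\qquad v^TQ_iv=\mu_{ij}.$$

Assign to $v$ the range $\{i,\dots,j\}$. For $l$ in this range, $P_l-vv^T$ is not positive definite.

Select such a vector for $j=M$, then one for $j=i-1$, and so on. The selected ranges partition $\{1,\dots,M\}$. Let $S_l$ be the sum of $vv^T$ over the selected vectors whose ranges start at or before $l$. Lemma 7 gives $J_{n-1}\le\sum v^TQ_iv=T$.

*Several states: forward pass.* If $k>n/32$, the zero model suffices. Otherwise, put $N=4k\le n/8$ and $\delta=1/40$. Define

$$P_j^+=P_j+\sum_{i\le j}\mu_iQ_i^{-1},\qquad|v|_j^2=v^T(P_j^+)^{-1}v,$$

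$$\mathcal A_j=\bigcup_{i\le j}\{v:\ v^TQ_iv\le\mu_{ij}\}.$$

The matrices $Q_i^{-1}$ increase with $i$, so $\mu_{ij}Q_i^{-1}\le P_j^+$. In particular, $|v|_j\le1$ on $\mathcal A_j$. Measuring distance by $|\cdot|_j$, let

$$w_j=\min_{\dim\mathcal V=N}\ \max_{v\in\mathcal A_j}\ \mathrm{dist}(v,\mathcal V).$$

For fixed $\mu_1,\dots,\mu_{j-1}$, the number $w_j$ is continuous in $\mu_j$. It tends to one as $\mu_j\to\infty$, because the ellipsoid with $i=j$ approaches the unit ball in the norm $|\cdot|_j$. Choose $\mu_j=0$ if this gives $w_j\ge\delta$. Otherwise choose $\mu_j$ so that $w_j=\delta$.

Suppose $\mu_j>0$. In coordinates where $P_j^+=I$, let $\Pi$ be the orthogonal projection onto a minimizing subspace. Every $v\in\mathcal A_j$ satisfies

$$|\Pi v|^2+\delta^{-2}|(I-\Pi)v|^2\le2.$$

Thus $\mu_{ij}Q_i^{-1}\le U_j:=2\big(\Pi+\delta^2(I-\Pi)\big)$ for all $i\le j$, and

$$\det U_j/\det P_j^+=2^n\delta^{2(n-N)}\le(2\delta^{7/4})^n.$$

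Apply Lemma 8 to $P_j^+$ and $Q_j$, with $\kappa=2\delta^{7/4}<(2\pi e)^{-2}$. It gives $nT\le\frac12(\mathcal E+nT)$, so

$$T\le\mathcal E/n.\tag{16}$$

*Several states: backward pass.* For $j=M,\dots,1$, we maintain a list of $N$ vectors. A vector chosen at step $l$ from the $i$th ellipsoid of $\mathcal A_l$ has range $\{i,\dots,l\}$.

At step $j$, first discard the vectors whose ranges do not contain $j$. Then fill the list from $\mathcal A_j$, one vector at a time. Choose each new vector at $|\cdot|_j$-distance at least $\delta$ from the span of those already listed. This is possible because $w_j\ge\delta$.

Every index lies in exactly $N$ ranges. Summing over all vectors ever chosen gives

$$\sum v^TQ_iv\le\sum\mu_{il}=NT.\tag{17}$$

Let $v_1,\dots,v_N$ be the list at step $j$, in order of insertion, and let $G$ be its Gram matrix for $|\cdot|_j$. We claim that

$$\det(I+G^{-1})=\frac{\det(I+G)}{\det G}\le(2/\delta^2)^N.\tag{18}$$

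To see this, follow only these $N$ vectors through the backward pass. When one is inserted, the Gram determinant is multiplied by at least $\delta^2$. The new vector has norm at most one at that step, so a Schur complement shows that $\det(I+G)$ is multiplied by at most two. Between insertions the step index can only decrease. This increases the Gram matrix and decreases $\det(I+G^{-1})$. Hence (18) holds.

Put $\eta=(\delta^2/2)^{4/3}$. If more than $3k$ eigenvalues of $G$ were below $\eta$, the left side of (18) would exceed $\eta^{-3k}=(2/\delta^2)^N$. So at least $k$ eigenvalues are at least $\eta$. Consequently,

$$P_j^+-\eta^{-1}\sum_{q=1}^Nv_qv_q^T$$

has at most $n-k$ positive eigenvalues.

Let $S_j$ be the sum of $\eta^{-1}vv^T$ over all chosen vectors whose ranges start at or before $j$. Then $P_j-S_j$ also has at most $n-k$ positive eigenvalues. Lemma 7, (16) and (17) give

$$J_{n-k}\le\frac{NT}\eta\le4\cdot3200^{4/3}\,\frac kn\,\mathcal E\le2\cdot10^5\,\frac kn\,\mathcal E.$$

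This proves the second bound. ∎

**Remark 10.** The constants have not been optimized. The constructed models have continuous coefficients, as required in [4], but these may be large and rapidly varying. No bound on their size or on the running time of the constructions is claimed.

## 4 Examples

The first two examples limit what any reduction method can guarantee. The third concerns FH BT and FH TSIA. All three are evaluated analytically.

### 4.1 Example 1: the rates are optimal

On $[0,1]$, take the single-input single-output system

$$A=0,\qquad B(t)=C(t)^T=\big(\sqrt2\cos(2\pi iKt)\big)_{i=1}^n,$$

where $K$ is a positive integer. The integral of $BB^T$ over each cell $[j/K,(j+1)/K]$ is $I/K$. The kernel is symmetric in $(t,\tau)$, so $\Vert\Sigma\Vert^2=n/2$.

The operator from inputs on $[0,j/K]$ to outputs on $[j/K,(j+1)/K]$ has $n$ singular values equal to $\sqrt j/K$. For a model of order $r$, the corresponding operator has rank at most $r$. These blocks are disjoint, so the Eckart–Young theorem gives

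$$J_r(\Sigma)\ge(n-r)\sum_{j=0}^{K-1}\frac j{K^2}=\Big(1-\frac1K\Big)\Big(1-\frac rn\Big)\Vert\Sigma\Vert^2.$$

Letting $K\to\infty$ gives $\rho(n,r)\ge1-r/n$. Together with Theorems 6 and 9, this proves (1).

By (9), we also have $\gamma(\Sigma)^2\le(1/n+1/K)\Vert\Sigma\Vert^2$. Hence the factor $\sqrt n$ in Corollary 3 is necessary.

### 4.2 Example 2: the fraction r/n cannot always be retained

We show that, for every even $n$,

$$1-\rho(n,1)\le\frac{8}{9n}.\tag{19}$$

Let $n=2k$. Take continuous scalar functions of unit $L_2$ norm, supported on disjoint intervals that occur in the order

$$\psi_1,\ \psi_2,\ \omega_1,\ \psi_3,\ \omega_2,\ \psi_4,\ \omega_3,\ \omega_4.$$

Define $\Sigma_\epsilon$ by $A=0$, $B=\sum_j\psi_j\,b_j\otimes I_k$ and $C=\sum_i\omega_i\,c_i^T\otimes I_k$, where

$$[b_1\ b_2\ b_3\ b_4]=\begin{bmatrix}0&1&1&0\\ \epsilon&1&-1&1/\epsilon\end{bmatrix},\qquad[c_1\ c_2\ c_3\ c_4]=\begin{bmatrix}-1/\epsilon&0&\sqrt2&0\\ 1/\epsilon&1&0&\sqrt2\,\epsilon\end{bmatrix}.$$

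As $\epsilon\to0$, the impulse response converges in $L_2$ on $\tau\le t$ to

$$h_0(t,\tau)=\sum_{i,j}M_{ij}\,\omega_i(t)\psi_j(\tau)I_k,\qquad M=\begin{bmatrix}1&0&0&0\\0&1&-1&0\\0&\sqrt2&\sqrt2&0\\0&0&0&\sqrt2\end{bmatrix}.$$

The squared norm of $h_0$ is $9k$. Since $J_1$ is continuous in the kernel, it suffices to show that a first-order model retains at most $4$ from $h_0$.

Consider a kernel $f(t)g(\tau)^T$. Put $v_j=\int\psi_jg$ and $s_j=|v_1|^2+\dots+|v_j|^2$. Optimizing $f(t)$ pointwise and using Bessel's inequality bounds the retained amount by

$$\int_{t_0}^{t_f}\frac{\big|\int_{t_0}^th_0(t,\tau)g(\tau)\,d\tau\big|^2}{\int_{t_0}^t|g|^2}\,dt\le\frac{|v_1|^2}{s_2}+\frac{|v_2-v_3|^2}{s_3}+\frac{2|v_2+v_3|^2+2|v_4|^2}{s_4},$$

where $0/0=0$. In bounding the right side, we may perturb $v_1$ and assume that it is nonzero.

Put $\alpha=|v_2|^2/s_2$, $p=\sqrt{s_2/s_3}$ and $q=|v_3|/\sqrt{s_3}$, so that $p^2+q^2=1$. The last fraction is at most $\max\{2,\;2|v_2+v_3|^2/s_3\}$. If this maximum is $2$, the sum is at most

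$$1-\alpha+(\sqrt\alpha\,p+q)^2+2\le4.$$

Otherwise, using $2\sqrt\alpha\,pq\le p^2+\alpha q^2$, the sum is at most

$$1-\alpha+3\alpha p^2+3q^2+2\sqrt\alpha\,pq\le(2+2\alpha)p^2+4q^2\le4.$$

This proves (19). Thus the constant $1/15$ in (1) cannot be raised above $8/9$, even for large $n$.

### 4.3 Example 3: FH TSIA can retain almost nothing

Fix $1\le r<n$ and $K>0$. On $[0,1]$, take

$$A=\mathrm{diag}(0_r,\,-KI_{n-r}),\qquad B(t)=C(t)=\mathrm{diag}\big(I_r,\ \sqrt K\,t(1-t)I_{n-r}\big).$$

The Gramians are diagonal. The first $r$ Hankel singular values equal $\sqrt{t(1-t)}$. For the other states, $P_{ii}\le t^2/2$ and $Q_{ii}\le(1-t)^2/2$. Their Hankel singular values are therefore smaller by a factor of at least four throughout $(0,1)$.

Up to a change of coordinates, FH BT returns $A_r=0$ and $B_r=C_r^T=[I_r\ \ 0]$. For this model,

$$P_r=tI_r,\qquad Q_r=(1-t)I_r,\qquad X=tB_r^T,\qquad Y=(1-t)B_r^T.$$

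The conditions (3) hold, and $V_r=W_r=B_r^T$. Every iteration of FH TSIA therefore returns the same model.

This model retains exactly $r/2$, whereas

$$\Vert\Sigma\Vert^2=\frac r2+\frac{(n-r)K}{2}\Big(\int_0^1t^4(1-t)^4\,dt+o(1)\Big)\qquad(K\to\infty).$$

The retained fraction tends to zero. On the same systems, Algorithm 1 retains at least the fraction $r/(15n)$.

## 5 Conclusion

For LTV systems with continuous coefficients, the best reduction from order $n$ to order $r$ retains, in the worst case, a fraction $\Theta(r/n)$ of the squared finite horizon $H_2$ norm and loses a fraction $\Theta((n-r)/n)$. The constants are independent of the horizon, the coefficients and the numbers of inputs and outputs. Adding states one at a time attains the first rate. The first-order conditions, even with initialization by FH BT, guarantee no positive fraction. The exact value of $\rho(n,r)$ remains open, and Example 2 shows that it can exceed the matrix value $1-r/n$.
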